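# How Weak a Factor Can Projections Find? Limits of Adaptive Projection in the Gaussian One-Factor Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factor models are commonly fitted by projecting the data on trial directions and iterating. We study how weak a factor any such procedure can find. The model has one factor, independent standard Gaussian errors, and a common component of variance σ² per entry. Let d₁ ≤ d₂ ≤ d₃ be the sample size and the two matrix dimensions in increasing order, with d₁ → ∞. A procedure may form n adaptively chosen projections, each returning one vector, and may use unlimited computation.

For n = o(√d₂) and log n ≤ d₁, we prove that a factor with Gaussian loadings and values can be neither detected nor estimated when σ⁴d₂d₃ min(n, d₁) log n is below an absolute constant. For n ≳ log d₂, an eigen-analysis after random projection attains this boundary up to logarithmic factors. When log d₂ ≪ d₁ ≪ √d₂/log d₂, it follows that o(√d₂) projections cannot improve on the threshold of mode-wise PCA by more than a logarithmic factor, although least squares succeeds below it. No complexity conjecture is used. When d₁ ≍ log d₂, the number of projections needed inside this gap grows exponentially in 1/(σ⁴d₁d₂d₃), and we nearly determine the exponent.

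**Keywords:** Matrix factor model; Iterative projection; Weak factor; Query complexity.

## 1 Introduction

The matrix factor model of Wang et al. (2019) explains a sequence of p₁ × p₂ observations through row loadings, column loadings and a small factor matrix. Its loading spaces can be estimated by mode-wise PCA, that is, from the row and column covariance matrices (Chen and Fan, 2023). Yu et al. (2022) showed that projecting each observation on a preliminary estimate of one loading space improves the estimate of the other. They also proposed repeating the projection, and left the dynamics of this recursion unanalyzed.

Much is now known about recursions that start from an informative direction; see Zhang and Xia (2018), Han et al. (2024), He et al. (2024) and Lebeau et al. (2025). Other starting values were studied by He et al. (2023) and Chen and Lam (2024). For weak factors, finding the start is the difficulty. Write N = Tp₁p₂ for the number of data entries and σ² for the variance of the common component per entry. Under white noise, mode-wise PCA needs σ⁴N to be large, whereas least squares works for much smaller σ. Can more sweeps, more trial directions, restarts or better update rules take the place of a good start?

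The existing evidence against this comes mainly from tensor PCA (Montanari and Richard, 2014). The lower bounds of Zhang and Xia (2018) and Han et al. (2024) assume that hypergraphic planted clique is hard. Unconditional bounds are known for sum-of-squares relaxations (Hopkins et al., 2015, 2017), low-degree polynomials (Kunisky et al., 2019), and statistical-query or memory-bounded algorithms using many independent tensors (Dudeja and Hsu, 2021, 2024). Ben Arous et al. (2020) and Wu and Zhou (2024) analyze particular iterations. Celentano et al. (2020) treat general first-order methods in matrix problems for a fixed number of steps.

The closest results in form are lower bounds on adaptive products with a single matrix (Simchowitz et al., 2018; Bakshi and Narayanan, 2023; Zhang et al., 2026). There a leading eigenvector solves the problem, so the gap just described does not arise.

This paper treats all update rules at once, in the one-factor model with Gaussian white noise. Let d₁ ≤ d₂ ≤ d₃ be T, p₁, p₂ in increasing order, and put

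$$\rho_n=\sigma^4 d_2d_3\min(n,d_1).\tag{1.1}$$

For budgets with log d₂ ≲ n = o(√d₂) and log n ≤ d₁, we prove that the boundary of what n projections can achieve is ρₙ ≈ 1, up to logarithmic factors. This has three consequences.

1. An arbitrary adaptive scheme does essentially no better than one eigen-analysis after projecting on min(n, d₁) random directions.
2. The boundary essentially stops improving at n = d₁, where it equals the threshold of mode-wise PCA. If d₁ is well below √d₂, this gives an unconditional gap between projection procedures and least squares.
3. If d₁ ≍ log d₂, the cost inside the gap is exponential in 1/(σ⁴N), and a lifted spectral method nearly attains the exponent.

To our knowledge, this is the first lower bound that reaches the threshold σ⁴N ≈ 1 for arbitrary adaptive projections, with no restriction on memory or computation and no conjecture.

The proof cannot simply add up the information in each projection. If all dimensions equal p, then n fixed projections carry Kullback–Leibler information of order nσ²p against a specified typical signal. This diverges over most of our range, so the observer's ignorance of the signal has to be exploited. We follow the coordinates of the signal along the directions that the procedure has visited. They nearly obey a triangular quadratic recursion. We expand this recursion in binary trees, truncate at about log n leaves, and use the truncated expansion as a comparison law.

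The sequential Gaussian conditioning follows Bolthausen (2014) and Simchowitz et al. (2018). The overlap moments that control the trees are familiar from low-degree calculations (Kunisky et al., 2019).

We write |·| for the Euclidean norm and ‖·‖ for the spectral norm. The letter K denotes absolute constants, and a ≲ b means a ≤ Kb. All limits are taken as d₁ → ∞.

## 2 Matrix factor model and technical assumptions

### 2.1 The model and projection procedures

We observe

$$X_t=\sigma RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{2.1}$$

where R ∈ ℝ^{p₁}, C ∈ ℝ^{p₂} and F_t is a scalar. A strong factor corresponds to σ ≍ 1.

A **projection** is one of the three vectors

$$(r^\top X_tc)_{t\le T},\qquad \sum_t w_tX_tc,\qquad \sum_t w_tX_t^\top r,\tag{2.2}$$

for arbitrary weights r, c, w. The first is the return series of a portfolio. The other two are the regressions used to update the row and column loadings.

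A **procedure with budget n** accesses the data through at most n projections. Their types and weights may be any measurable functions of earlier answers and an independent random seed. The procedure knows σ. Its seed and answers form its **transcript**, and its output is a function of the transcript.

For example, one sweep of alternating least squares costs three projections. Multiplying a vector by Σ_t X_tĈĈᵀX_tᵀ costs 2k if Ĉ has k columns. The whole projected series (X_tc)_{t≤T} costs min(p₁, T).

Consider the recursion of Yu et al. (2022), run for s sweeps from a data-independent start with k directions on each side. With exact eigenvectors, its budget is at most sk{min(p₁, T) + min(p₂, T)}. If each eigen-analysis uses J matrix–vector products, its budget is at most 4skJ.

Let x₁, x₂, x₃ be the vectors R, C and (F_t)_{t≤T}, ordered so that xᵢ ∈ ℝ^{dᵢ}. The data form the tensor

$$\mathcal X=\sigma\,x_1\otimes x_2\otimes x_3+\mathcal E .$$

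A projection of type i contracts 𝒳 with two vectors along the other modes i′ < i″, and returns a vector in ℝ^{dᵢ}. We put uᵢ = xᵢ/|xᵢ|.

### 2.2 Technical assumptions

**Assumption A (errors).** The entries of E₁, …, E_T are independent N(0, 1).

**Assumption B (random signal).** The entries of x₁, x₂, x₃ are independent N(0, 1) and independent of the errors.

**Assumption C (fixed signal).** The xᵢ are deterministic, with 1/2 ≤ |xᵢ|²/dᵢ ≤ 2.

The lower bound uses A and B, and the upper bounds use A and C. A signal drawn from B satisfies C with probability tending to one. The upper bounds therefore also hold under B, and the lower bound rules out uniform success over C. It also applies to any class of dependent errors that contains white noise.

We say that a procedure **fails** if the following both hold under A and B:

- The total variation distance between the laws of its transcript with and without the factor tends to zero.
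- Any unit vectors ûᵢ computed from the transcript satisfy ⟨ûᵢ, uᵢ⟩² → 0 in probability, for i = 1, 2, 3.

We say that it **succeeds** if the following both hold along every sequence satisfying A and C:

- It tests for the factor with error probabilities tending to zero.
- It outputs unit vectors with ⟨ûᵢ, uᵢ⟩² → 1 in probability for i = 1, 2, and also for i = 3 when σ²d₁d₂ → ∞.

The last condition is needed even if x₁ and x₂ are known.

## 3 Methodology and main results

### 3.1 The limit of projection procedures

Let P_σ be the law of the transcript under Assumptions A and B, and let P₀ be its law when there is no factor.

**Theorem 3.1 (Lower bound).** *There are absolute constants c₀ > 0 and K with the following property. Suppose that Assumptions A and B hold, that 3 ≤ n ≤ √d₂ and log n ≤ d₁, and that*

$$\rho_n\log n\le c_0 .$$

*Then every procedure with budget n satisfies*

$$\mathrm{KL}(P_0\,\|\,P_\sigma)\le K\Big(\frac{n^2}{d_2}+\frac1n\Big).$$

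*If in addition n → ∞ and n = o(√d₂), every such procedure fails.*

No comparability of the three dimensions is assumed.

### 3.2 Estimators that approach the limit

For c ∈ ℝ^{d₁}, let 𝒳(c, ·, ·) be the d₂ × d₃ matrix obtained by contraction along the shortest mode. Below, the *power method* means ⌈10 log d₂⌉ multiplications from an independent Gaussian start, followed by normalization.

**Algorithm 1 (projection on m random directions, 1 ≤ m ≤ d₁).**

1. Draw uniformly random orthonormal vectors c₁, …, c_m ∈ ℝ^{d₁}, and let Y_a = 𝒳(c_a, ·, ·).
2. Obtain û₂ by the power method for H = Σ_a Y_aY_aᵀ − md₃I.
3. With Y = 𝒳(·, û₂, ·), obtain û₁ by the power method for YYᵀ − d₃I.
4. Normalize 𝒳(û₁, û₂, ·) to obtain û₃.

The matrices are never formed. One multiplication by H costs 2m projections, so the budget is O(m log d₂). For m = d₁, Step 2 is mode-wise PCA. Step 3 is the projection step of Yu et al. (2022), applied along the mode of length d₂.

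To go below the PCA threshold, we adapt the spectral hierarchies of Wein et al. (2019) and Hastings (2020). Let V be the symmetric subspace of (ℝ^{d₁})^{⊗ℓ}, of dimension

$$D=\binom{d_1+\ell-1}{\ell}.$$

Let Λ_{ab} be the restriction to V of Σ_{k≤ℓ}(e_ae_bᵀ)_k, where the subscript indicates the tensor factor acted on.

**Algorithm 2 (lifting to level ℓ, 1 ≤ ℓ ≤ d₁).**

1. With Y_a = 𝒳(e_a, ·, ·), apply the power method to
$$H=\sum_{a,b\le d_1}\big(Y_aY_b^\top-d_3\mathbf 1_{\{a=b\}}I\big)\otimes\Lambda_{ba}.$$
2. Reshape the result as a d₂ × D matrix, and let û₂ be its leading left singular vector.
3. Apply Steps 3 and 4 of Algorithm 1.

One multiplication by this H costs 2d₁D projections, so the budget is O(d₁D log d₂). Both algorithms test for the factor through the Rayleigh quotient of H at the output of the power method.

**Theorem 3.2 (Upper bounds).** *Suppose that Assumptions A and C hold.*

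*(a) Algorithm 1 succeeds if σ⁴d₂d₃m → ∞.*

*(b) Algorithm 2 succeeds if σ⁴Nℓ → ∞ and D ≤ √d₂.*

*(c) Least squares on the full data succeeds if σ⁴Nd₁ → ∞.*

### 3.3 The number of projections that a weak factor requires

All three corollaries concern model (2.1) under Assumption A.

**Corollary 3.1 (Threshold for a given budget).** *Let K log d₂ ≤ n = o(√d₂) and log n ≤ d₁. If ρₙ log n ≤ c₀, every procedure with budget n fails. If ρₙ/log d₂ → ∞, Algorithm 1 succeeds within that budget.*

For instance, let T ≍ p₁ ≍ p₂ ≍ p and σ² = p^{−1−a} with 0 < a < 1/4. Then p^{2a} projections are necessary and sufficient, up to logarithmic factors.

**Corollary 3.2 (An unconditional gap).** *Let log d₂ = o(d₁) and d₁ log d₂ = o(√d₂).*

*(a) If σ⁴N → ∞, then O(d₁ log d₂) projections suffice.*

*(b) If 1/d₁ ≪ σ⁴N ≤ c₀/log d₂, least squares succeeds, but every procedure with budget o(√d₂) fails.*

Suppose that T is the shortest dimension. Part (b) then covers the recursion of Yu et al. (2022) with exact eigenvectors, from any data-independent start, whenever sk = o(√d₂/T). It also covers any other way of processing those projected series.

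**Corollary 3.3 (Exponential cost inside the gap).** *Put ω = 1/(σ⁴N). Suppose that*

$$\log(d_1\log d_2)=O(\omega),\qquad \omega=o(d_1),\qquad \omega\log(d_1/\omega)=o(\log d_2).$$

*Then every procedure with budget at most exp(c₀ω) fails. For every sequence a → ∞, Algorithm 2 succeeds within budget exp{aω log(d₁/ω)}.*

When d₁ ≍ log d₂, the conditions hold throughout the range log d₁ ≲ ω ≪ d₁.

## 4 Conclusions and discussions

Within the budgets considered, the reach of a projection procedure is determined, up to logarithms, by the number of directions it can afford along the shortest mode. Once it can afford all of them, it has reached the threshold of mode-wise PCA, and further iteration gains at most a logarithmic factor.

Three limitations should be stated.

- We treat one factor, and the upper bounds require white noise.
- The lower bound concerns access through (2.2). It is not a running-time bound for arbitrary algorithms. A dense eigen-analysis may lie outside it.
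- The proof stops at n = o(√d₂). For three comparable dimensions it is therefore near-sharp only for σ² ≳ p^{−5/4}, while the PCA threshold is p^{−3/2}. We expect (1.1) to govern the remaining range, but have not proved this.

## 5 Supplementary material: proofs

Sections 5.1–5.4 prove Theorem 3.1. We condition on the seed. We also append two projections so that û₁, û₂, û₃ occur among the weight vectors. This replaces n by n + 2 and affects only constants.

In these sections we put m = min(n, d₁), ρ = ρₙ and L = ⌈log n⌉. We use that n ≤ d₂, n² ≲ d₂, L ≲ m and ρL ≲ c₀.

### 5.1 An enlarged record

For each mode i we maintain an orthonormal list in ℝ^{dᵢ}, with span Sᵢ. Whenever a vector joins this list, we *expose* the coordinate of xᵢ along it. The procedure does not see these coordinates. The *record* consists of the transcript and the exposed coordinates.

Let 𝓜ᵢ be the span of the products v′ ⊗ v″ of the weights used so far in projections of type i. The transcript is equivalent to the orthogonal projection of 𝒳 on

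$$\mathcal O=\sum_{i}\mathbb R^{d_i}\otimes\mathcal M_i ,$$

where tensor factors are placed in their natural order.

Suppose that projection j has type i and weights v′, v″. If v′ ⊗ v″ ∈ 𝓜ᵢ, it reveals nothing and we skip it. Otherwise we proceed in three stages.

1. Extend the lists of modes i′ and i″ by Gram–Schmidt so that they span v′ and v″. Expose the new coordinates.
2. Let M_j be the normalized component of v′ ⊗ v″ orthogonal to 𝓜ᵢ. Reveal the contraction of 𝒳 with M_j. Let y_j be its component in Sᵢ^⊥, and put r_j = dim Sᵢ^⊥.
3. If r_j > 0, add y_j/|y_j| to list i and expose that coordinate.

Each projection adds at most one vector to each list, so dim Sᵢ ≤ min(n, dᵢ). The lists depend only on the transcript.

After stage 1, the previously observed space has the orthogonal decomposition

$$\mathcal O=\bigoplus_l(S_l^\perp\otimes\mathcal M_l)\ \oplus\ \Big(\sum_l S_l\otimes\mathcal M_l\Big).$$

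The last summand lies in S₁ ⊗ S₂ ⊗ S₃, and the others are orthogonal to that space. Moreover, Sᵢ^⊥ ⊗ M_j is orthogonal to 𝒪. Stage 2 therefore enlarges 𝒪 orthogonally by

$$(S_i^\perp\otimes M_j)\oplus\mathcal D_j ,$$

where 𝒟_j is the projection of Sᵢ ⊗ M_j on 𝒪^⊥. It follows that 𝒟_j ⊂ S₁ ⊗ S₂ ⊗ S₃ and dim 𝒟_j ≤ n. The spaces 𝒟_j are mutually orthogonal.

Define a_j = σ⟨M_j, x_{i′} ⊗ x_{i″}⟩. It is determined by the record after stage 1. At any time, let Γᵢ be the sum of a_j² over the type-i projections answered so far, and put τᵢ = 1/(1 + Γᵢ).

**Lemma 5.1.** *Under Assumptions A and B, the record has the following transition laws.*

*(i) A coordinate of mode l exposed in stage 1 is N(0, τ_l).*

*(ii) The component of 𝒳 in 𝒟_j is Gaussian with identity covariance. Its mean is the component of σx₁ ⊗ x₂ ⊗ x₃ in 𝒟_j. Independently, y_j ~ N(0, (1 + a_j²τᵢ)I) on Sᵢ^⊥.*

*(iii) The coordinate exposed in stage 3 is N(a_jτᵢ′|y_j|, τᵢ′), where 1/τᵢ′ = 1/τᵢ + a_j².*

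*Proof.* We show by induction that, between projections, the following holds given the record. The components x_l^⊥ of x_l in S_l^⊥ are independent N(0, τ_lI), and the component of 𝓔 in 𝒪^⊥ is an independent standard Gaussian.

Stage 1 preserves this statement and gives (i). In stage 2, the mean in 𝒟_j involves only exposed coordinates, while y_j equals a_jxᵢ^⊥ plus independent standard Gaussian noise. This gives (ii).

Given y_j, the law of xᵢ^⊥ is N(a_jτᵢ′y_j, τᵢ′I), which gives (iii). Its mean is parallel to y_j, so the part left unexposed after stage 3 is centered again. ∎

### 5.2 A comparison law

We now construct a second law ℚ for the record. Run the procedure on pure noise, and identify each final space Sᵢ with its coordinate space. Let gᵢ be standard Gaussian vectors in these spaces, independent of each other given the transcript.

Define Qᵢ : S_{i′} ⊗ S_{i″} → Sᵢ by its rows. For a coordinate created in stage 3 of projection j, the row is σ√r_j M_j. All other rows are zero. Since the M_j of one type are orthonormal,

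$$\|Q_i\|\le\sigma\sqrt{d_i}.\tag{5.1}$$

A *tree of type i* is either a leaf, with value gᵢ, or a pair (t′, t″) of trees of types i′ and i″, with value Qᵢ(t′ ⊗ t″). We identify trees with their values. Under ℚ, the exposed coordinates are defined to be

$$z_i=\sum_{\substack{t\text{ of type }i\\ \text{at most }L\text{ leaves}}}t\quad(i=1,2),\qquad z_3=g_3+Q_3(z_1\otimes z_2).$$

Put εᵢ = gᵢ + Qᵢ(z_{i′} ⊗ z_{i″}) − zᵢ. Then ε₃ = 0. Each of ε₁ and ε₂ is a sum of distinct trees with more than L and at most 3L leaves.

Each row of Qᵢ involves only coordinates created earlier. Hence each coordinate of z equals the corresponding coordinate of g plus a function of earlier coordinates of g and of the transcript so far. This triangular map is invertible. The transitions of the record under ℚ are therefore as follows:

- Stage 1 gives N(0, 1).
- Stage 2 gives standard Gaussian innovations.
- Stage 3 gives N(a_j√r_j − ε_{i,j}, 1), where ε_{i,j} is the relevant entry of εᵢ.

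Under ℚ, the quantities a_j and Γᵢ are computed from z. From now on Γᵢ denotes its final value. Let Π be the projector on ⊕_j 𝒟_j, which has rank at most n². Let ℙ be the true law of the record.

**Lemma 5.2.**

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\lesssim \mathbb E_{\mathbb Q}\Big[\sigma^2|\Pi(z_1\otimes z_2\otimes z_3)|^2+\sum_i\big\{d_i\Gamma_i^2+\Gamma_i+(1+\Gamma_i)|\varepsilon_i|^2\big\}\Big].$$

*Proof.* We apply the chain rule and Lemma 5.1.

The components in the spaces 𝒟_j contribute half of the first term.

For each exposed coordinate, the mismatch of variances contributes {γ − log(1 + γ)}/2 ≤ Γᵢ²/4, where γ ≤ Γᵢ is the current value. Mode i has at most dᵢ exposed coordinates.

With b = a_j²τᵢ, the vector y_j contributes

$$\frac{r_j}{2}\Big\{\log(1+b)-\frac b{1+b}\Big\}\le \frac{d_ia_j^4}{4}.$$

Over projections of type i, these terms sum to at most dᵢΓᵢ²/4.

In stage 3, the difference of the two means is

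$$-\varepsilon_{i,j}+a_j\sqrt{r_j}\,(1-\tau_i')+a_j\tau_i'(\sqrt{r_j}-|y_j|).$$

Since (1 − τᵢ′)²/τᵢ′ ≤ Γᵢ, its square divided by τᵢ′ is at most

$$3\big\{(1+\Gamma_i)\varepsilon_{i,j}^2+d_i\Gamma_ia_j^2+a_j^2(\sqrt{r_j}-|y_j|)^2\big\}.$$

The number a_j is determined before y_j is drawn, and the conditional expectation of (√r_j − |y_j|)² is at most 2. Summing over j completes the proof. ∎

### 5.3 Moments of trees

In this subsection we condition on the transcript under ℚ, so that only g is random. For a vector-valued polynomial f of g, and an independent copy g′ of g, define

$$[\![f]\!]=\|\mathbb E ff^\top\|_F^{1/2}=\big\{\mathbb E\langle f(g),f(g')\rangle^2\big\}^{1/4}.$$

This is the Schatten 4-norm of the operator φ ↦ 𝔼[φf]. It is therefore a norm, and ⟦Af⟧ ≤ ‖A‖⟦f⟧ for every linear map A.

If ‖A‖ ≤ 1, rank A ≤ s and deg f ≤ k, then

$$\mathbb E|Af|^2\le\sqrt s\,[\![f]\!]^2,\qquad (\mathbb E|Af|^4)^{1/4}\le3^{k/2}s^{1/4}[\![f]\!].\tag{5.2}$$

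The first inequality is Cauchy–Schwarz applied to tr(AᵀA 𝔼ffᵀ). The second also uses the hypercontractive bound ‖h‖_{L⁴} ≤ 3^{k/2}‖h‖_{L²} for Gaussian polynomials of degree at most k (Janson, 1997, Chapter 5). That bound extends to vectors by Minkowski's inequality.

Put n₁ = m, n₂ = n₃ = n and κ = d₃/d₂.

**Lemma 5.3.** *Let I ⊂ {1, 2, 3} be nonempty, and let tᵢ be a tree of type i for each i ∈ I. Suppose that these trees have v internal nodes and at most 4L leaves in total. Then*

$$\Big[\!\!\Big[\bigotimes_{i\in I}t_i\Big]\!\!\Big]^4\lesssim (K\rho L)^v\,\kappa^{\mathbf 1\{3\in I\}}\prod_{i\in I}n_i .$$

*Proof.* Let kᵢ and vᵢ count the leaves and internal nodes of type i, and put k = k₁ + k₂ + k₃ = v + |I|.

By (5.1), the tensor product of the trees is the image of ⊗ᵢ gᵢ^{⊗kᵢ} under a linear map of norm at most ∏ᵢ(σ√dᵢ)^{vᵢ}. Since dim Sᵢ ≤ nᵢ and k ≲ m,

$$\mathbb E\langle g_i,g_i'\rangle^{2k_i}=(2k_i-1)!!\;\mathbb E|g_i|^{2k_i}\le\{2k_i(n_i+2k_i)\}^{k_i}\le(Kkn_i)^{k_i}.$$

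The quantity to be bounded is thus at most

$$(Kk)^k\prod_i(\sigma^4d_i^2)^{v_i}n_i^{k_i}=(Kk)^k\prod_{i\in I}n_i\prod_iw_i^{v_i},\qquad w_i=\sigma^4d_i^2\,\frac{n_{i'}n_{i''}}{n_i}.$$

The equality follows by telescoping from the roots to the leaves.

We have w₂ = ρ/κ and w₃ = ρκ. Also w₁/w₂ = {max(n, d₁)/d₂}² ≤ 1.

Every non-root node of type 3 has a parent of type 1 or 2, and each such parent has exactly one child of type 3. Hence v₃ ≤ v₁ + v₂ + 1{3 ∈ I}, and

$$\prod_i w_i^{v_i}\le\rho^v\kappa^{\mathbf 1\{3\in I\}}.$$

Finally, (Kk)^k ≲ (K′L)^v for an absolute constant K′, because k ≤ 4L and k ≤ v + 3. ∎

### 5.4 Proof of Theorem 3.1

The types in a tree are determined by its shape and its root. By the Catalan bound, for a given I there are at most (v + 1)²4^v ≤ 16^v tuples of trees with v internal nodes.

Choose c₀ so small that 16√3 (KρL)^{1/4} ≤ e⁻¹. The bounds from Lemma 5.3 can then be summed geometrically over trees, even with the factor 3^{k/2} from (5.2). All resulting bounds are uniform in the transcript.

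*The core term.* Apply the first inequality in (5.2) with s = n². This gives

$$\sigma^2\,\mathbb E|\Pi(z_1\otimes z_2\otimes z_3)|^2\lesssim\sigma^2n\,(mn^2\kappa)^{1/2}=\sqrt\rho\;\frac{n^2}{d_2}.$$

*The terms Γᵢ.* We have Γᵢ = σ²|Aᵢ(z_{i′} ⊗ z_{i″})|², where Aᵢ is the projector on 𝓜ᵢ and has rank at most n. The second inequality in (5.2) gives

$$\mathbb E\Gamma_1^2\lesssim\sigma^4n^3\kappa=\frac{\rho n^3}{md_2^2},\qquad
\mathbb E\Gamma_2^2\lesssim\sigma^4n^2m\kappa=\frac{\rho n^2}{d_2^2},\qquad
\mathbb E\Gamma_3^2\lesssim\sigma^4n^2m=\frac{\rho n^2}{d_2d_3}.$$

Now nd₁/m = max(n, d₁) ≤ d₂ and ρ ≲ 1. It follows that, for every i,

$$d_i\,\mathbb E\Gamma_i^2+\mathbb E\Gamma_i\lesssim n^2/d_2,\qquad \mathbb E\Gamma_i^2\lesssim1 .$$

*The residuals.* Every tree in ε₁ or ε₂ has at least L internal nodes. Therefore

$$(\mathbb E|\varepsilon_i|^4)^{1/4}\lesssim\sqrt n\,e^{-L}\le n^{-1/2}.$$

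By Cauchy–Schwarz, 𝔼(1 + Γᵢ)|εᵢ|² ≲ 1/n.

Lemma 5.2 now gives KL(ℚ‖ℙ) ≲ n²/d₂ + 1/n. The transcript has law P₀ under ℚ and law P_σ under ℙ. The first assertion follows by data processing, and the statement about total variation follows by Pinsker's inequality.

It remains to treat estimation. Since ûᵢ ∈ Sᵢ, the number ⟨ûᵢ, xᵢ⟩ is a function of the record. Under ℚ, inequality (5.2) with s = 1 bounds its conditional second moment by

$$[\![z_i]\!]^2\lesssim(n_i\kappa^{\mathbf 1\{i=3\}})^{1/2}\le\sqrt{d_i}.$$

The event ⟨ûᵢ, xᵢ⟩² > dᵢ^{3/4} therefore has vanishing probability under ℚ. By Pinsker's inequality, the same holds under ℙ. Since |xᵢ|²/dᵢ → 1 in probability, we conclude that ⟨ûᵢ, uᵢ⟩² → 0. ∎

### 5.5 Proof of Theorem 3.2

Put λ = σ|x₁||x₂||x₃|, so that λ² ≍ σ²N. Each of the three hypotheses implies λ²/√(d₂d₃) → ∞.

**A uniform expansion, and part (c).** For unit vectors c and r, the function |𝓔(c, r, ·)|² − d₃|c|²|r|² is a quadratic form in each argument. Its absolute supremum is at most twice its absolute maximum over a product of 1/8-nets, which has at most e^{Kd₂} points. The chi-square tail bound shows that this supremum is O_p(√(d₂d₃)).

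Also ‖𝓔(·, ·, u₃)‖ = O_p(√d₂). Hence, uniformly in unit c and r,

$$|\mathcal X(c,r,\cdot)|^2-d_3=\lambda^2\langle c,u_1\rangle^2\langle r,u_2\rangle^2+o_p(\lambda^2).\tag{5.3}$$

Least squares maximizes the left side, so it is consistent for u₁ and u₂. Without the factor the maximum is o_p(σ²N), which gives the test.

Given consistent û₁ and û₂, the vector 𝒳(û₁, û₂, ·) equals ±λ(1 + o_p(1))u₃ plus noise of norm O_p(√d₃). Its direction is consistent when λ²/d₃ ≍ σ²d₁d₂ → ∞. This proves (c).

**The power method.** Suppose that H is symmetric of dimension at most d₂², and that

$$H=uu^\top\otimes B+\Delta,\qquad B\succeq0,\quad\|B\|=h,\quad\|\Delta\|=o_p(h).\tag{5.4}$$

Then its largest eigenvalue is h(1 + o_p(1)), and its smallest is at least −o_p(h). After ⌈10 log d₂⌉ steps, the normalized iterate is within o_p(1) of the span of the eigenvectors with eigenvalues at least h/2.

A unit vector in that span has the form Hζ with |ζ| ≤ 2/h. Its image under (I − uuᵀ) ⊗ I therefore has norm at most 2‖Δ‖/h. The leading left singular vector of the reshaped iterate is thus consistent for u. Its Rayleigh quotient is at least h/3 with probability tending to one.

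By (5.3), the matrix in Step 3 of Algorithm 1 satisfies (5.4) with u = u₁ whenever û₂ is consistent. It remains to verify (5.4) with u = u₂ for the two matrices H.

**Part (a).** Write [Y₁, …, Y_m] = νu₂wᵀ + G. Here |w| = 1, G is a d₂ × md₃ standard Gaussian matrix, and ν² = λ²Σ_a⟨c_a, u₁⟩².

The last sum has a beta distribution, or equals one when m = d₁. Its reciprocal is O_p(d₁/m). Standard Gaussian matrix bounds give

$$\|H-\nu^2u_2u_2^\top\|=O_p\big(\sqrt{d_2d_3m}+\nu\sqrt{d_2}\big)=o_p(\nu^2).$$

Without the factor, ‖H‖ = O_p(√(d₂d₃m)). The threshold √(d₂d₃m)(σ⁴d₂d₃m)^{1/4} therefore gives a consistent test.

**Part (b).** Write Y_a = λu_{1a}u₂u₃ᵀ + G_a. The signal part of H is

$$\lambda^2u_2u_2^\top\otimes\sum_{k\le \ell}(u_1u_1^\top)_k,$$

which has norm h = λ²ℓ.

Each of the two cross terms is a sum of ℓ operators of norm at most λ‖[G₁u₃, …, G_{d₁}u₃]‖. Together they are O_p(λℓ√d₂) = o_p(h).

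Let H₀ be the pure noise part. We claim that

$$\mathbb E\|H_0\|\lesssim\sqrt{N\ell}.\tag{5.5}$$

This gives (5.4), since √(Nℓ)/h ≍ (σ⁴Nℓ)^{−1/2}. It also gives the test, with threshold √(Nℓ)(σ⁴Nℓ)^{1/4}.

To prove (5.5), we use the following consequence of Bandeira et al. (2023, Theorem 1.2), applied to self-adjoint dilations. If Z is a centered Gaussian matrix whose two dimensions sum to d, then

$$\mathbb E\|Z\|\lesssim\|\mathbb EZZ^\top\|^{1/2}+\|\mathbb EZ^\top Z\|^{1/2}+(\log d)^{3/2}\|\mathrm{Cov}(\mathrm{vec}\,Z)\|^{1/2}.\tag{5.6}$$

Let (G′_a) be an independent copy of (G_a). Jensen's inequality and the rotation (G ± G′)/√2 give 𝔼‖H₀‖ ≤ 2𝔼‖Z‖, where

$$Z=\sum_{a}(G_a\otimes I)W_a,\qquad W_a=\sum_bG_b'^\top\otimes\Lambda_{ba}.$$

Let W be the matrix obtained by stacking the W_a vertically. We use two facts. First, on V,

$$\sum_{a,b}\Lambda_{ab}\Lambda_{ba}=\chi I,\qquad \chi=\ell(d_1+\ell-1)\le2\ell d_1.$$

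Second, Ω = Σ_{a,b} e_ae_bᵀ ⊗ Λ_{ba} is the restriction of a sum of ℓ swaps of tensor factors, so ‖Ω‖ ≤ ℓ.

These facts give

$$\|\mathbb EW^\top W\|=d_3\chi,\qquad\|\mathbb EWW^\top\|=d_2\|\Omega\|^2\le d_3\chi,\qquad\|\mathrm{Cov}(\mathrm{vec}\,W)\|\le D\chi .$$

For the last bound, the Gram matrix of the Gaussian coefficients of W is block diagonal, and each block has trace Dχ. Since D ≤ √d₂, inequality (5.6) yields 𝔼‖W‖ ≲ √(d₃χ).

Now condition on G′, and let Θ be the d₁ × d₁ matrix with entries ⟨G′_b, G′_{b′}⟩. Then

$$\mathbb EZ^\top Z=d_2W^\top W,\qquad \mathbb EZZ^\top=I\otimes\sum_{a,b,b'}\Theta_{bb'}\Lambda_{ba}\Lambda_{b'a}^\top\preceq\chi\|\Theta\|I .$$

The d₂ block rows of Z are independent. The coefficient Gram matrix of each is the partial trace of WWᵀ over V, so ‖Cov(vec Z)‖ ≤ D‖W‖².

Finally, 𝔼‖Θ‖^{1/2} ≲ √(d₂d₃). A second application of (5.6) gives 𝔼‖Z‖ ≲ √(d₂d₃χ), which proves (5.5). ∎

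### 5.6 Proofs of the corollaries

For Corollary 3.1, apply Theorem 3.1 and Theorem 3.2(a) with m = min{d₁, ⌊n/(K log d₂)⌋}.

For Corollary 3.2(a), take m = d₁. For part (b), enlarge the budget if necessary so that n → ∞ while n = o(√d₂). Then log n ≤ d₁ eventually, and ρₙ log n ≤ σ⁴N log d₂ ≤ c₀. Theorems 3.1 and 3.2(c) apply.

For Corollary 3.3, the budget n = ⌊exp(c₀ω)⌋ meets all conditions of Theorem 3.1. For the upper bound, take ℓ = ⌈a′ω⌉, where a′ → ∞ so slowly that a′ = o(a), ℓ ≤ d₁ and

$$D\le(2ed_1/\ell)^\ell\le\sqrt{d_2}.$$

Theorem 3.2(b) applies, and the logarithm of the budget is O{a′ω log(d₁/ω)}. ∎

## References

Bakshi, A. and S. Narayanan (2023). Krylov methods are (nearly) optimal for low-rank approximation. *Proceedings of FOCS*.

Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234, 419–487.

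Ben Arous, G., R. Gheissari, and A. Jagannath (2020). Algorithmic thresholds for tensor PCA. *Annals of Probability* 48, 2052–2087.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325, 333–366.

Celentano, M., A. Montanari, and Y. Wu (2020). The estimation error of general first order methods. *Proceedings of COLT*.

Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. *Journal of the American Statistical Association* 118, 1038–1055.

Chen, W. and C. Lam (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Annals of Statistics* 52.

Dudeja, R. and D. Hsu (2021). Statistical query lower bounds for tensor PCA. *Journal of Machine Learning Research* 22.

Dudeja, R. and D. Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics* 52.

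Han, Y., R. Chen, D. Yang, and C.-H. Zhang (2024). Tensor factor model estimation by iterative projection. *Annals of Statistics* 52.

Hastings, M. B. (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 237.

He, Y., X. Kong, L. Yu, X. Zhang, and C. Zhao (2024). Matrix factor analysis: From least squares to iterative projection. *Journal of Business & Economic Statistics* 42.

He, Y., R. Zhao, and W.-X. Zhou (2023). An efficient iterative least squares algorithm for large-dimensional matrix factor model via random projection. arXiv:2301.00360.

Hopkins, S. B., P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer (2017). The power of sum-of-squares for detecting hidden structures. *Proceedings of FOCS*.

Hopkins, S. B., J. Shi, and D. Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. *Proceedings of COLT*.

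Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lebeau, H., F. Chatelain, and R. Couillet (2025). A random matrix approach to low-multilinear-rank tensor approximation. *Journal of Machine Learning Research* 26.

Montanari, A. and E. Richard (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems* 27.

Simchowitz, M., A. El Alaoui, and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proceedings of STOC*.

Wang, D., X. Liu, and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.

Wein, A. S., A. El Alaoui, and C. Moore (2019). The Kikuchi hierarchy and tensor PCA. *Proceedings of FOCS*.

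Wu, Y. and K. Zhou (2024). Sharp analysis of power iteration for tensor PCA. *Journal of Machine Learning Research* 25.

Yu, L., Y. He, X. Kong, and X. Zhang (2022). Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics* 229, 201–217. arXiv:2003.10285.

Zhang, A. and D. Xia (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64, 7311–7338.

Zhang, H., W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin (2026). Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
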